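# Computing the Toscani–Fourier Distance: Near-Linear Time up to $p=4$, High Dimension, and Hardness on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier discrepancies are proposed as inexpensive replacements for Wasserstein distances. We ask what the Toscani–Fourier distance $\mathrm T_{s,p}$ between two samples of size $n$ costs at a prescribed relative error. For $p>1$, every weighted sum over frequencies chosen independently of the data needs $\Omega(n^{\max(1,p/2)})$ of them. Nevertheless, in fixed dimension $\mathrm T_{s,p}$ can be approximated in near-linear time for every $1\le p\le4$, and in time $\widetilde O(n^{p/4+1/2})$ for larger $p$. In arbitrary dimension $d$, we show that $(dn+n^{p/2})^{1+o(1)}$ operations suffice, which is almost linear for $p\le2$. Under Gap-ETH the exponent must grow linearly with $p$, even on the real line. For $p=\infty$, the classical Toscani metric, a factor $O(\sqrt n)$ is attainable in polynomial time in fixed dimension, while a factor $n^{1/2-\delta}$ is unattainable on the line unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

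## 1 Introduction

A Wasserstein distance between two samples requires the solution of a transport problem, which on the line reduces to sorting. Characteristic functions promise something cheaper, since each of their values is an average. A Fourier metric, however, involves all frequencies, and its cost depends on how many must be examined.

The supremum-type Fourier metric was introduced by Gabetta et al. (1995) for the Boltzmann equation, and the integral version goes back to Baringhaus and Grübel (1997). Auricchio et al. (2020) evaluate modified Fourier metrics on grids by the FFT, at a cost governed by the number of grid cells. Mohammadi (2026) develops the family $\mathrm T_{s,p}$ on $\mathbb R^d$ as a surrogate for transport, and estimates it from $M$ random frequencies in time $O(Mdn)$. That paper leaves the necessary $M$ undetermined and notes that its cost comparison is not made at equal accuracy.

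At $p=2$ the squared distance is a multiple of the energy distance, a double sum over the data (Székely and Rizzo, 2013), and the literature on kernel sums applies. Random Fourier features give additive error (Rahimi and Recht, 2007; Mahabadi et al., 2026). Density estimation gives relative error for quadratic forms with nonnegative weights (Shah et al., 2025). Phillips and Tai (2020), building on Ahle et al. (2020), obtain almost relative error for the Gaussian kernel distance on bounded domains. Our subject is $p\ne2$, where there is no such double sum.

We measure accuracy by relative error, since the distance between two samples from one law tends to zero. Table 1 summarizes the results.

| Setting | Result | Statement |
|---|---|---|
| Frequency sampling, $1<p<\infty$ | $\Omega(n^{\max(1,p/2)})$ frequencies needed | Proposition 3 |
| $1\le p\le4$, fixed $d$ | cost $\widetilde O(n)$ | Theorem 5 |
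| $4<p<\infty$, fixed $d$ | cost $\widetilde O(n^{p/4+1/2})$ | Theorem 5 |
| $1\le p<\infty$, any $d$ | cost $(dn+n^{p/2})^{1+o(1)}$ | Theorem 8 |
| Large $p$, $d=1$ | cost $n^{\Omega(p)}$ under Gap-ETH | Theorem 10 |
| $p=\infty$, fixed $d$ | ratio $O(\sqrt n)$ is easy, $n^{1/2-\delta}$ is hard | Theorem 11 |

*Table 1: The cost of $\mathrm T_{s,p}$. The first five rows refer to a fixed relative error.*

### 1.1 Contributions and Scope

*(i) Near-linear time beyond the sampling barrier.* At $p=4$ the distance may be determined by one frequency in $n^2$. We find such frequencies without evaluating the others. We arrange $n^2$ frequencies in $n$ rows, and compute a score for every row from about $n$ pairs of data points and one FFT (Theorems 4 and 5).

*(ii) Almost linear dependence on the dimension.* We replace independent frequencies by a sumset, on which the characteristic function is a tensor of low rank, and then sample the large entries of that tensor (Theorem 8).

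*(iii) Lower bounds on the line.* Under Gap-ETH the complexity is $n^{\Theta(p)}$ (Theorem 10). For the classical metric we determine the optimal exponent of the approximation ratio (Theorem 11).

Several ingredients are borrowed. Pairing samples before a Fourier transform is the idea behind Bleichenbacher's method (see De Mulder et al., 2013), and a similar pairing drives the algorithm of Blum et al. (2003). Gaussian windows come from sparse Fourier algorithms (Hassanieh et al., 2012), and sums with random signs from Charikar et al. (2004). Stable projections are due to Indyk (2006), and were applied to tensors by Indyk and McGregor (2008); see also Li et al. (2021). Klartag and Regev (2011) used hypercontractivity to analyze structured sampling. Plaisted (1984) proved that exact questions about sparse polynomials on the circle are NP-hard. Our gap amplification follows the randomized products of Berman and Schnitger (1992).

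The results are asymptotic, and we report no experiments. We do not prove that $4$ is the last exponent admitting near-linear time.

**Organization.** Section 2 sets up the problem. Sections 3 and 4 give the algorithms, and Section 5 the lower bounds. All proofs are in Appendix A.

## 2 Definitions and Basic Properties of the Computational Problem

Let $\mu,\nu$ be empirical measures of at most $n$ points each in $\mathbb R^d$. Write
$$F(u):=\chi_\mu(u)-\chi_\nu(u)=\sum_{j\le 2n}w_je^{i\langle u,x_j\rangle},\qquad \mathrm T_{s,p}:=\big\|\,\|u\|^{-s}F(u)\big\|_{L^p(\mathbb R^d)}.$$
For $p<\infty$ we assume $H:=s-d/p\in(0,1)$, the finiteness window of Mohammadi (2026). Dilating both samples by $\lambda$ multiplies the distance by $\lambda^H$, so we take the inputs of our algorithms to have $B$-bit integer coordinates.

Let $0<\varepsilon<1/2$ and $L:=3+\log(dn/\varepsilon)$. The notation $\widetilde O$ hides powers of $L$. Constants $c,C$ may depend on $p$ and $H$, and also on $d$ when $d$ is declared fixed. An *operation* is an arithmetic step, a comparison, a rounding, an elementary function evaluation, or a uniform random draw. The algorithms of Section 3 need only accuracy $e^{-O(L)}$, so their bit complexity is larger by a factor polynomial in $B$ and $L$. The lower bounds of Section 5 concern bit complexity.

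Let $G$ be a standard Gaussian vector, and put
$$g(t):=\mathbb E|F(tG)|^p,\qquad \tau^p:=\int_0^\infty t^{-pH}g(t)\,\frac{dt}t .$$
Integrating the Gaussian density in $t$ gives
$$\mathrm T_{s,p}^p=\frac{2^{1-pH/2}\pi^{d/2}}{\Gamma(ps/2)}\,\tau^p .$$
It therefore suffices to approximate $\tau$.

**Lemma 1 (Reduction to finitely many scales).** *Let $p<\infty$ and $\mu\neq\nu$. Put $h:=\varepsilon/(ps)$ and $\mathcal T:=\{e^{jh}:j\in\mathbb Z,\ |jh|\le C_0L\}$, with $C_0$ large enough. In $O(dn+n\log n)$ operations one can find a dilation after which, with probability at least $0.98$,*
$$\tau\ge cn^{-5}\qquad\text{and}\qquad h\sum_{t\in\mathcal T}t^{-pH}g(t)=(1+O(\varepsilon))\,\tau^p. \tag{1}$$

There are $|\mathcal T|=O(dL/\varepsilon)$ scales, however widely the points are spread. The next inequality limits the height of the peaks of $F$. It is a case of a theorem of Vybíral (2020).

**Lemma 2 (Pointwise control).** *For all $u\in\mathbb R^d$ and $\beta>0$, we have $|F(u)|^2\le2n\,\mathbb E|F(u+\beta G)|^2$.*

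Narrow peaks defeat ordinary frequency sampling, already for translations.

**Proposition 3 (The frequency budget).** *Let $d=1$ and $1<p<\infty$. Let $(u_j,\omega_j)_{j\le M}$ be random frequencies and nonnegative weights, with any joint law independent of the data. Suppose that*
$$\mathbb P\Big(\tfrac12\mathrm T_{s,p}^p\le\sum_j\omega_j|F(u_j)|^p\le2\mathrm T_{s,p}^p\Big)\ge0.9$$
*whenever $\nu$ is an $n$-point empirical measure on $\mathbb R$ and $\mu$ is its translate by $1$. Then $M\ge cn^{\max(1,p/2)}$.*

With direct evaluation of each frequency, such an estimator costs at least order $n^3$ at $p=4$. No faster evaluation of the individual values can bring this below $n^2$.

## 3 Near-Linear Time in Fixed Dimension

The core result concerns sparse trigonometric polynomials. Norms on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ refer to the uniform probability measure.

**Theorem 4 ($L^p$ norms of sparse polynomials).** *Let $0<p<\infty$, and let $P(\theta)=\sum_{j=1}^Sc_je^{i\langle z_j,\theta\rangle}$ with distinct $z_j\in\mathbb Z^d$. With probability at least $0.9$, one can approximate $\|P\|_p^p$ to relative error $\varepsilon$ in*
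$$O(dS)+\varepsilon^{-3}S^{\max(1,\,p/2-1)}\log^{O(1)}(S/\varepsilon)$$
*operations.*

The exponent need not be even, and the coefficients need not be positive. The value $4$ arises because $|P|^2$ lies in $L^{p/2}$, and sums with random phases detect the dominant entries of an $\ell^{p/2}$ vector when $p/2\le2$.

Define
$$\alpha(p):=\min_{k\in\{1,2,\dots\}}\max(k,\ p/2-k).$$

**Theorem 5 (Fixed dimension).** *Fix $d$ and $1\le p<\infty$. With probability at least $2/3$, one can approximate $\mathrm T_{s,p}$ to relative error $\varepsilon$ in $\widetilde O(\varepsilon^{-4}n^{\alpha(p)})$ operations. In particular, the cost is near-linear for every $1\le p\le4$.*

For $p\ge4$ we have $p/4\le\alpha(p)\le p/4+1/2$. At $p=5$, the non-quadratic value used in the experiments of Mohammadi (2026), the cost is $\widetilde O(n^{3/2})$. Frequency sampling with direct evaluation needs $\Omega(n^{7/2})$ in the worst case.

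## 4 Arbitrary Dimension

The proof of Theorem 5 spreads every atom over $O(L^d)$ lattice points, which is too expensive in high dimension. We replace the lattice by a sum of $k$ small random sets.

**Lemma 6 (Sampling on a sumset).** *Let $0<\eta<1$ and $m\ge k\eta^{-2/k}$. Let $v_{a,l}$, for $a\in[k]$ and $l\in[m]$, be independent $N(0,I_d/k)$ vectors. For $\ell\in[m]^k$ put $u_\ell:=\sum_av_{a,\ell_a}$. For measurable $f:\mathbb R^d\to[0,1]$, the average $\bar f:=m^{-k}\sum_\ell f(u_\ell)$ satisfies*
$$\mathbb E\bar f=\mathbb Ef(G),\qquad \mathbb E\bar f^{\,2}\le e\max(\mathbb Ef(G),\eta)^2 .$$

On a sumset each exponential factors over the $k$ summands. The next lemma uses this to avoid listing the $m^k$ frequencies.

**Lemma 7 (Norms of low-rank arrays).** *Let $1\le q<2$ and $q\le p<\infty$. Let*
$$\Psi(\ell_0,\ell_1,\dots,\ell_k)=\sum_{j=1}^N\prod_{a=1}^k\phi_{aj}(\ell_0,\ell_a)$$
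*be a nonzero complex array on $[m_0]\times[m]^k$, with each factor computable in $O(1)$ operations. Suppose a number $K$ is known with $\max|\Psi|\le K(\operatorname{avg}|\Psi|^p)^{1/p}$. With probability at least $0.9$, one can approximate $\sum|\Psi|^p$ to relative error $\varepsilon$ in*
$$O\Big(Nkm\Big[m_0+\varepsilon^{-2}K^{p-q}\Big(\frac{C\log(2km)}{2-q}\Big)^k\Big]\Big)$$
*operations, where $C$ is absolute.*

**Theorem 8 (Arbitrary dimension).** *Fix $1\le p<\infty$ and $H\in(0,1)$. For every $d$, with probability at least $2/3$, one can approximate $\mathrm T_{H+d/p,\,p}$ to relative error $\varepsilon$ in*
$$\varepsilon^{-3}\big(dn+n^{p/2}\big)\exp\big(C\sqrt{L\log L}\big)$$
*operations, where $C$ depends only on $p$ and $H$.*

## 5 Hardness on the Real Line

The following lemma turns a trigonometric polynomial in many variables into two samples of integers.

**Lemma 9 (Transfer to the line).** *Let $d=1$. Assume either $p<\infty$ and $1/p<s<1+1/p$, or $p=\infty$ and $0<s\le2$. Let $N\ge4$. Let $\xi(\theta)=\pm e^{i\langle z,\theta\rangle}$ be a random signed monomial on $\mathbb T^m$ with $\|z\|_1\le N$, and put $Q_0:=\mathbb E\xi$. From $N$ independent copies of $\xi$ one can construct two samples of $2N$ integers, with equal means and $O(m\log N)$ bits per integer, such that with probability at least $0.99$,*
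$$c\|Q_0\|_p-C\sqrt{m\log N/N}\ \le\ \mathrm T_{s,p}\ \le\ C\|Q_0\|_p+C\sqrt{m\log N/N}.$$
*The construction takes time $N\,\mathrm{poly}(m,\log N)$.*

An *approximation within a factor $K$* is a number in $[\mathrm T_{s,p},K\mathrm T_{s,p}]$, returned with probability at least $2/3$.

We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that for some $\delta,c_0>0$, no bounded-error algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas on $m$ variables from formulas in which every assignment violates at least a fraction $\delta$ of the clauses.

**Theorem 10 (The exponent grows linearly).** *Under Gap-ETH there is an absolute constant $c_1>0$ with the following property. For $1/c_1\le p<\infty$ and $1/p<s<1+1/p$, no algorithm running in time $n^{c_1p}B^{O(1)}$ approximates $\mathrm T_{s,p}$ on the line within a factor $n^{c_1}$.*

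For $p=\infty$ we allow $0<s\le2$ and require equal means when $s>1$. This includes the metric $\mathrm T_{2,\infty}$ of kinetic theory.

**Theorem 11 (The classical Toscani metric).** *Let $0<s\le2$.*

1. *For fixed $d$, a deterministic polynomial-time algorithm approximates $\mathrm T_{s,\infty}$ within a factor $O(\sqrt n)$.*
2. *If for some $\delta>0$ a randomized polynomial-time algorithm approximates $\mathrm T_{s,\infty}$ on the line within a factor $n^{1/2-\delta}$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The algorithm in the first part takes a weighted maximum of Gaussian kernel discrepancies over bandwidths. Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient method approximates the Toscani metric substantially better than kernels do.

## 6 Further Directions

The optimal exponent in fixed dimension remains open. For large $p$ it lies between $c_1p$ and $\alpha(p)$, assuming Gap-ETH. In particular, we do not know whether some $p>4$ admits near-linear time.

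It is also open whether $2<p\le4$ admits almost-linear time in high dimension. The row scores of Theorem 4 are cheap because their kernel is negligible on most pairs of points, and the sumsets of Section 4 lack this property.

## 7 Conclusion

Whether a Fourier metric is cheaper than transport depends on $p$. The distance can be approximated in near-linear time for $p\le4$ in fixed dimension, and in almost-linear time for $p\le2$ in any dimension. For large $p$, under standard hypotheses, it is harder than every Wasserstein distance on the line.

## Appendix A. Proofs

We use three published results.

**Nonuniform FFT** (Dutt and Rokhlin, 1993). Given $c_j\in\mathbb C$ and $y_j\in\mathbb R$ for $j\le S$, the sums $\sum_jc_je^{iay_j}$, $1\le a\le A$, can all be computed to error $\eta\sum|c_j|$ in $(S+A)\log^{O(1)}((S+A)/\eta)$ operations.

**Hypercontractivity** (Nelson, 1973). Let $U_\rho f(y):=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,G)$. For $r>1$ and $0\le\rho\le1$, the Gaussian norms satisfy $\|U_\rho f\|_r\le\|f\|_{1+\rho^2(r-1)}$.

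**Linear equations** (Håstad, 2001). Consider systems of equations $y_ay_by_c=\pm1$, each in three distinct variables with values $\pm1$. For every $\eta>0$, it is NP-hard to distinguish systems in which a fraction $1-\eta/2$ can be satisfied from systems in which at most a fraction $(1+\eta)/2$ can be satisfied.

Throughout, it is enough to obtain relative error $O(\varepsilon)$.

### A.1 Proof of Lemma 1

**Step 1. One projection.** For $v\in\mathbb R^d$, let $\Delta_v$ be the difference of the distribution functions of $\langle v,x\rangle$ under $\mu$ and $\nu$. Then $D_v:=\int|\Delta_v|$ is the $W_1$ distance between the projections, and it is computed by sorting.

Suppose $D_v>0$. The function $\Delta_v$ is constant on fewer than $2n$ bounded intervals and vanishes elsewhere. Its nonzero values have modulus in $[n^{-2},1]$. Hence it equals a constant of modulus at least $n^{-2}$ on an interval of length $l\ge D_v/(2n)$.

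Fix a smooth $\psi$ supported in $(0,1)$ with integral $1$, and pair $\Delta_v$ with the copy of $\psi$ rescaled to this interval. Since $|\widehat{\Delta_v}(t)|=|F(tv)|/|t|$, Parseval's identity and Hölder's inequality for $dt/t$ give
$$n^{-2}\le C\int_0^\infty|F(tv)|\,|\widehat\psi(lt)|\,\frac{dt}t\le Cl^{-H}\Big(\int_0^\infty t^{-pH}|F(tv)|^p\,\frac{dt}t\Big)^{1/p}. \tag{A.1}$$

**Step 2. A random projection.** Put $W:=W_1(\mu,\nu)$. With probability at least $0.99$, we have $|\langle G,x-y\rangle|\ge c\|x-y\|/n^2$ for all atoms $x$ of $\mu$ and $y$ of $\nu$. On this event $D_G\ge cW/n^2$. Taking $v=G$ in (A.1) and averaging the $p$th power gives $\tau\ge cn^{-5}W^H$.

Projecting an optimal coupling gives $\mathbb ED_G\le W$. Draw one $G$ and divide the data by $D_G$. With probability at least $0.98$, the new data satisfy $1/100\le W\le Cn^2$, and hence $\tau\ge cn^{-5}$. The same computation almost surely detects the case $\mu=\nu$.

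**Step 3. Discretization.** An optimal coupling and Minkowski's inequality give $g(t)^{1/p}\le\min(2,CtW)$. For large $C_0$, the scales with $|\log t|>C_0L-1$ therefore contribute at most $\varepsilon\tau^p$.

Put $\varphi(t):=t^{-pH}g(t)$. The function
$$t^{ps}\varphi(t)=(2\pi)^{-d/2}\int|F(u)|^pe^{-\|u\|^2/2t^2}\,du$$
is nondecreasing. Hence
$$e^{-\varepsilon}h\varphi(t)\le\int_t^{te^h}\varphi(y)\,\frac{dy}y\le e^{\varepsilon}h\varphi(te^h).$$
Summing over the grid proves (1). ∎

### A.2 Proof of Lemma 2

The matrix $(e^{-\beta^2\|x_j-x_k\|^2/4})_{j,k}$ is the Gram matrix of unit vectors $y_j\in\mathbb R^{2n}$. The matrix $\sum_jw_je^{i\langle u,x_j\rangle}y_jy_j^{\mathsf T}$ has trace $F(u)$. Its squared Frobenius norm is
$$\sum_{j,k}w_jw_ke^{i\langle u,x_j-x_k\rangle}e^{-\beta^2\|x_j-x_k\|^2/2}=\mathbb E|F(u+\beta G)|^2.$$
Apply Cauchy–Schwarz to its diagonal. ∎

### A.3 Proof of Proposition 3

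We may assume that $n$ is large.

**Step 1. A polynomial with one narrow peak.** Let $\delta>0$ be small, and let $Q(\theta):=n^{-1}\sum_{j\le n}e^{iz_j\theta}$. If $p\le2$, take $N=n$ and $z_j=j$. If $p>2$, take $N=\lceil\delta n^{p/2}\rceil$ and draw the $z_j$ independently and uniformly from $[N]$.

In both cases $|Q|\ge1/2$ for $|\theta|\le1/N$, so $\|Q\|_p^p\ge c/N$. Also $|\mathbb EQ(\theta)|\le\pi/(N|\theta|)$ on $[-\pi,\pi]$. In the random case, Hoeffding's inequality gives $\mathbb E|Q-\mathbb EQ|^p\le Cn^{-p/2}\le C\delta/N$. For small $\delta$ we can therefore fix the $z_j$ so that
$$\frac1{2\pi}\int_{1/(\delta N)<|\theta|\le\pi}|Q|^p\le\frac{C(\delta^{p-1}+\delta)}N\le\frac{\|Q\|_p^p}{100}. \tag{A.2}$$

**Step 2. Hiding the peak.** Let $\nu$ have atoms $\lambda z_j$, so that $F(u)=(e^{iu}-1)Q(\lambda u)$. Write $T_\lambda$ for the distance and $E_\lambda$ for the estimate of $T_\lambda^p$. Averaging the periodic factor gives $T_\lambda^p\to T_0^p\|Q\|_p^p$ as $\lambda\to\infty$.

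Suppose $M\le\delta N$. Take $\lambda$ uniform on $[\Lambda,2\Lambda]$ and let $\Lambda\to\infty$. For each $u\ne0$, the law of $\lambda u$ modulo $2\pi$ tends to the uniform law in total variation. Frequencies equal to $0$ contribute nothing. In the limit, the following bounds hold.

- Some nonzero frequency falls in the peak $|\theta|\le1/(\delta N)$ with probability at most $1/\pi$.
- By (A.2) and Markov's inequality, the terms outside the peak sum to more than $\|Q\|_p^pE_0/10$ with probability at most $0.1$.
- By the hypothesis at $\lambda=0$, we have $E_0>2T_0^p$ with probability at most $0.1$.

For large $\Lambda$ it follows that $E_\lambda\le T_0^p\|Q\|_p^p/5<T_\lambda^p/2$ with probability greater than $0.4$. This contradicts the hypothesis. ∎

### A.4 Proof of Theorem 4

Assume $P\ne0$. Put $X:=|P|^2$, $r:=p/2$ and $\rho:=\min(r,2)$. The algorithm is homogeneous in $P$, so for the analysis we assume $\int X^r=1$. Then $\int X^\rho\le1$.

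Cauchy–Schwarz gives $\max X\le S\int X$. For $r\ge1$ this yields $X\le S$. For $r<1$ it yields $\max X\le S(\max X)^{1-r}$, that is, $X^r\le S$. In all cases,
$$X^r\le S^{\max(1,r)},\qquad X^r\le S^{r-\rho}X^\rho. \tag{A.3}$$

**Step 1. An array of frequencies.** Draw $\theta_0,\theta_1,\theta_2\in\mathbb T^d$ and $\phi\in\mathbb T$ independently and uniformly. Let $A:=\lceil100\varepsilon^{-2}S^{\max(0,r-1)}\rceil$. For $a\in[A]$ and $b\in\mathbb Z$, put
$$\theta_{ab}:=\theta_0+a\theta_1+b\theta_2,\qquad X_{ab}:=X(\theta_{ab}),\qquad Y_a:=\frac1S\sum_{b=1}^SX_{ab}^r .$$
The points $\theta_{ab}$ are uniform and pairwise independent. By (A.3), the average $\bar Y:=A^{-1}\sum_aY_a$ has mean $1$ and variance at most $\varepsilon^2/100$. Thus $|\bar Y-1|\le\varepsilon$ with probability at least $0.99$.

The inner products of the $z_j$ with $\theta_0,\theta_1,\theta_2$ cost $O(dS)$. After that, each $Y_a$ costs one FFT of size $S$. We shall evaluate only a few of them.

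**Step 2. Scoring all rows at once.** Let $\gamma_b:=e^{-b^2/S^2}$, and define
$$R_a:=\sum_{b\in\mathbb Z}\gamma_be^{ib\phi}X_{ab}.$$
Expanding $|P|^2$ gives
$$R_a=\sum_{j,k}c_j\overline{c_k}\;\kappa\big(\phi+\langle z_j-z_k,\theta_2\rangle\big)\,e^{i\langle z_j-z_k,\ \theta_0+a\theta_1\rangle}, \tag{A.4}$$
where, by Poisson summation,
$$\kappa(y):=\sum_b\gamma_be^{iby}=\sqrt\pi\,S\sum_{l\in\mathbb Z}e^{-S^2(y-2\pi l)^2/4}.$$

Keep only the pairs $(j,k)$ for which the argument of $\kappa$ is within $C\sqrt{\log(S/\varepsilon)}/S$ of $2\pi\mathbb Z$. Since $\phi$ is uniform, there are $O(S\sqrt{\log(S/\varepsilon)})$ such pairs with probability at least $0.99$, and we abort otherwise. We list them by sorting the numbers $\langle z_j,\theta_2\rangle$ modulo $2\pi$ and searching one arc for each $j$. One nonuniform FFT then evaluates (A.4) for all $a\in[A]$.

By (A.3), $\sum|c_j|\le S^{O(1)}$. So at logarithmic cost we obtain each $R_a$ to error $1$ and each requested $Y_a$ to error $\varepsilon$. Errors of the first kind change only the constants below. Errors of the second kind change the output by at most $2\varepsilon$. We omit both from the notation.

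**Step 3. The scores detect the heavy rows.** For any $I\subseteq\mathbb Z$, Parseval's identity in $\phi$ and the inequality $\rho\le2$ give
$$\mathbb E_\phi\Big|\sum_{b\in I}\gamma_be^{ib\phi}X_{ab}\Big|^\rho\le\Big(\sum_{b\in I}\gamma_b^2X_{ab}^2\Big)^{\rho/2}\le\sum_{b\in I}\gamma_b^\rho X_{ab}^\rho. \tag{A.5}$$
In particular $\mathbb E|R_a|^\rho\le CS$. For $b\in[S]$, measure the rest of the row by
$$N_{ab}:=\big|R_a-\gamma_be^{ib\phi}X_{ab}\big|^\rho+\sum_{b'\in[S]\setminus\{b\}}X_{ab'}^\rho .$$
By (A.5) and pairwise independence, $\mathbb E[N_{ab}\mid\theta_{ab}]\le CS$.

Call row $a$ *good* if $N_{ab}\le C_1S/\varepsilon$ for some $b\in[S]$, and *bad* otherwise. For large $C_1$, the conditional Markov inequality gives
$$\mathbb E\big[Y_a\mathbf 1_{\{a\text{ bad}\}}\big]\le\frac1S\sum_{b=1}^S\mathbb E\Big[X_{ab}^r\,\mathbb P\big(N_{ab}>C_1S/\varepsilon\mid\theta_{ab}\big)\Big]\le\frac\varepsilon{100}. \tag{A.6}$$
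For $b\in[S]$ we have $\gamma_b\ge1/e$, and hence $\sum_{b'\in[S]}X_{ab'}^\rho\le C(|R_a|^\rho+N_{ab})$. By (A.3), every good row satisfies
$$Y_a\le CS^{r-\rho}\big(|R_a|^\rho/S+1/\varepsilon\big). \tag{A.7}$$

**Step 4. Sampling rows.** Put
$$\pi_a:=\frac1{2A}+\frac{|R_a|^\rho}{2\sum_{a'}|R_{a'}|^\rho},$$
taking $\pi$ uniform if all scores vanish. Draw $J$ rows independently from $\pi$, and output the average of $Y_a/(A\pi_a)$ over these rows. The algorithm does not need to know which rows are good.

With probability at least $0.99$ we have $\sum_a|R_a|^\rho\le CAS$. Then $A\pi_a\ge c(1+|R_a|^\rho/S)$, and (A.7) bounds $Y_a/(A\pi_a)$ by $C\varepsilon^{-1}S^{r-\rho}$ on good rows.

Condition on $\theta_0,\theta_1,\theta_2,\phi$. The good part of the output is unbiased for the good part of $\bar Y$, with variance at most $C\varepsilon^{-1}S^{r-\rho}\bar Y/J$. For $J=\lceil C\varepsilon^{-3}S^{r-\rho}\rceil$, its error is at most $\varepsilon$ with probability at least $0.99$.

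By (A.6), the bad part of $\bar Y$ and the bad part of the output each have expectation at most $\varepsilon/100$. Each is therefore at most $\varepsilon$ with probability at least $0.99$. Altogether the output is $1+O(\varepsilon)$ with probability at least $0.9$.

Up to logarithmic factors, the remaining cost is $S+A+JS=O(\varepsilon^{-3}S^{\max(1,r-1)})$. ∎

### A.5 Proof of Theorem 5

By Lemma 1, it suffices to find each $g(t)$, $t\in\mathcal T$, with relative error $\varepsilon$ and additive error $e^{-CL}$.

**Step 1. Periodization.** Put $\Phi(u):=F(tu)e^{-\|u\|^2/2p}$, so that $g(t)=(2\pi)^{-d/2}\int|\Phi|^p$. Let $\Lambda:=C_1\sqrt L$. Poisson summation gives
$$\sum_{l\in\mathbb Z^d}\Phi(u+\Lambda l)=\frac{(2\pi p)^{d/2}}{\Lambda^d}\sum_j\sum_{z\in\mathbb Z^d}w_j\,e^{-p\|tx_j-2\pi z/\Lambda\|^2/2}\,e^{2\pi i\langle z,u\rangle/\Lambda}.$$
Since $|F|\le2$, the $L^p$ norm of the left side on $[-\Lambda/2,\Lambda/2]^d$ differs from $\|\Phi\|_{L^p(\mathbb R^d)}$ by at most $Ce^{-c\Lambda^2}$. Discarding the terms with $\|tx_j-2\pi z/\Lambda\|>\Lambda$ causes an error of the same form.

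For large $C_1$, this reduces the task to finding $\|P\|_p^p$ for an explicit polynomial $P$ with $S=O(nL^d)$ terms.

**Step 2. Powers.** Let $k$ attain $\alpha(p)$. By multiplying and sorting, compute $P^k$, which has at most $S^k$ terms. Since $\|P\|_p^p=\|P^k\|_{p/k}^{p/k}$, Theorem 4 applies at cost $\widetilde O(\varepsilon^{-3}S^{\max(k,\,p/2-k)})$.

Take the median of $O(L)$ runs at each of the $O(L/\varepsilon)$ scales. All scales then succeed together with probability at least $0.9$, and (1) completes the proof. ∎

### A.6 Proof of Lemma 6

Each $u_\ell$ is standard Gaussian, which gives the mean. Put $y:=\max(\mathbb Ef(G),\eta)\le1$. If $\ell$ and $\ell'$ agree in $J$ coordinates, then $u_\ell$ and $u_{\ell'}$ have correlation $\rho=J/k$. Hypercontractivity and $0\le f\le1$ give
$$\mathbb Ef(u_\ell)f(u_{\ell'})=\|U_{\sqrt\rho}f\|_2^2\le\|f\|_{1+\rho}^2\le y^{2/(1+\rho)}\le y^2\eta^{-2J/k}.$$
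For uniformly chosen $\ell,\ell'$, the number $J$ is binomial with parameters $k$ and $1/m$. Hence $\mathbb E\bar f^{\,2}\le y^2(1+\eta^{-2/k}/m)^k\le ey^2$. ∎

### A.7 Proof of Lemma 7

**Step 1. Complex stable variables.** Let $\zeta:=\sqrt V Z$, where $Z$ is standard complex Gaussian and $V>0$ is independent with $\mathbb Ee^{-xV}=e^{-x^{q/2}}$. This law can be sampled in $O(1)$ operations (Kanter, 1975). Its characteristic function is $\exp(-|z/2|^q)$. So for independent copies and any complex vector $b$, the sum $\sum_lb_l\zeta_l$ has the law of $\|b\|_q\zeta$.

The Laplace transform gives $\mathbb P(V>y)\le2y^{-q/2}$ and $\mathbb EV^{-q/2}=1/\Gamma(1+q/2)$. Therefore
$$\mathbb P(|\zeta|>x)\le2x^{-q},\qquad \mathbb E|\zeta|^{-q}=\frac{\Gamma(1-q/2)}{\Gamma(1+q/2)}\le\frac C{2-q}. \tag{A.8}$$

**Step 2. The sampler.** Draw independent copies $\zeta_{a,l}$ for $a\in[k]$ and $l\in[m]$. Write $\ell_{<a}=(\ell_0,\dots,\ell_{a-1})$. Starting from $\Psi_k:=\Psi$, define
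$$\Psi_{a-1}(\ell_{<a}):=\sum_l\zeta_{a,l}\Psi_a(\ell_{<a},l)\quad(1\le a\le k),\qquad \Sigma_a(\ell_{<a}):=\sum_l|\Psi_a(\ell_{<a},l)|^q\quad(0\le a\le k).$$
Choose $\ell_0,\dots,\ell_k$ in turn, giving $\ell_a$ probability $|\Psi_a(\ell_{\le a})|^q/\Sigma_a(\ell_{<a})$. Let $\pi(\ell)$ be the product of these probabilities, and return $E:=|\Psi(\ell)|^p/\pi(\ell)$.

The array $\Psi_a$ arises from $\Psi$ by replacing each factor with index $a'>a$ by $\sum_l\zeta_{a',l}\phi_{a'j}(\ell_0,l)$. Tabulating $\Psi_0$, with an alias table for drawing $\ell_0$, therefore costs $O(m_0Nkm)$. With prefix and suffix products, each sample costs $O(Nkm)$.

**Step 3. The second moment.** Fix $\ell$ with $\Psi(\ell)\neq0$, and put
$$\zeta'_a(\ell):=\Psi_{a-1}(\ell_{<a})/\Sigma_a(\ell_{<a})^{1/q},\qquad 1\le a\le k.$$
By downward induction on $a$, the denominator is almost surely positive, and $\zeta_a'(\ell)$ has the law of $\zeta$ conditionally on the layers above $a$. Hence $\zeta'_1(\ell),\dots,\zeta'_k(\ell)$ are independent copies of $\zeta$. The product defining $\pi$ telescopes:
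$$\pi(\ell)=\frac{|\Psi(\ell)|^q}{\Sigma_0}\prod_{a=1}^k|\zeta'_a(\ell)|^q>0 .$$
Given the stable variables, $E$ therefore has mean $\sum|\Psi|^p$ and second moment $\Sigma_0\Sigma'$, where
$$\Sigma':=\sum_{\Psi(\ell)\ne0}|\Psi(\ell)|^{2p-q}\prod_a|\zeta'_a(\ell)|^{-q}.$$
By (A.8), $\mathbb E\Sigma'\le(C/(2-q))^k\sum|\Psi|^{2p-q}$.

To bound $\Sigma_0$, let $\mathcal G_a$ be the event $\max_l|\zeta_{a,l}|\le200km$. All these events hold with probability at least $0.99$. On $\mathcal G_a$ we have $|\sum_lb_l\zeta_{a,l}|\le200km^2\|b\|_q$, so the tail bound in (A.8) gives
$$\mathbb E\Big[\Big|\sum_lb_l\zeta_{a,l}\Big|^q\mathbf 1_{\mathcal G_a}\Big]\le C\log(2km)\,\|b\|_q^q .$$
Integrating out the layers $1,\dots,k$ in turn yields $\mathbb E[\Sigma_0\prod_a\mathbf 1_{\mathcal G_a}]\le(C\log(2km))^k\sum|\Psi|^q$.

Jensen's inequality and the definition of $K$ give
$$\sum|\Psi|^q\cdot\sum|\Psi|^{2p-q}\le K^{p-q}\Big(\sum|\Psi|^p\Big)^2.$$
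Apply Markov's inequality to $\Sigma_0$ and $\Sigma'$ separately. With probability at least $0.97$, the conditional second moment of $E$ is at most $K^{p-q}(C\log(2km)/(2-q))^k$ times its squared mean. Average the stated number of samples, all drawn with the same stable variables, and apply Chebyshev's inequality. ∎

### A.8 Proof of Theorem 8

Normalize the data by Lemma 1. Take
$$k:=\lceil\sqrt{L/\log L}\,\rceil,\qquad \eta:=e^{-C_1L},\qquad m:=\lceil k\eta^{-2/k}\rceil,\qquad q:=\min(p,\,2-1/L).$$

**Step 1. Reduction to an array.** For one random sumset, consider
$$Z:=h\sum_{t\in\mathcal T}t^{-pH}m^{-k}\sum_\ell|F(tu_\ell)|^p .$$
Its mean is $(1+O(\varepsilon))\tau^p$. Apply Lemma 6 to each $|F(t\,\cdot)/2|^p$ and use Minkowski's inequality. Since $\tau\ge cn^{-5}$, a large $C_1$ gives $(\mathbb EZ^2)^{1/2}\le C\tau^p$. The average of $C\varepsilon^{-2}$ independent copies is thus $(1+O(\varepsilon))\tau^p$ with probability at least $0.95$.

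Let $\ell_0$ index the copy and the scale, and put $\Psi:=t^{-H}F(tu_\ell)$. Compute all inner products $\langle v_{a,l},x_j\rangle$, at cost $O(\varepsilon^{-2}kmdn)$. Then $\Psi$ has the form in Lemma 7, with $N\le2n$ and $m_0=O(dL\varepsilon^{-3})$. It has $e^{O(L)}$ entries, and
$$h|\mathcal T|\operatorname{avg}|\Psi|^p=(1+O(\varepsilon))\tau^p,\qquad h|\mathcal T|=O(L).$$

**Step 2. The largest entry.** If $p\le2$, the bound $|F|\le2$ allows $K=e^{O(L)}$. Since $p-q\le1/L$, we get $K^{p-q}=O(1)$.

Let $p>2$, $t\in\mathcal T$ and $R:=C_2L$. By the definition of $\tau$, some $\beta\in[Rt,eRt]$ has $g(\beta)\le\beta^{pH}\tau^p$. Put $f(y):=|F(\beta y)|^2/4\in[0,1]$. By Jensen's inequality, $\mathbb Ef(G)\le\beta^{2H}\tau^2$.

Lemma 2 gives $|F(ty)|^2\le8n\,U_{t/\beta}f(y)$. Since $t/\beta\le1/R$, hypercontractivity yields
$$\|F(tG)\|_{2R}^2\le8n\|f\|_{1+1/R}\le8en\max\big(\mathbb Ef(G),e^{-R}\big)\le CnR^2t^{2H}\tau^2,$$
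where the last step holds for large $C_2$. Each entry of $\Psi$ therefore exceeds $CR\sqrt n\,\tau$ in modulus with probability at most $e^{-2R}$. By a union bound, $K=CL^2\sqrt n$ is valid with probability at least $0.99$. Then $K^{p-q}\le L^{O(1)}n^{p/2-1}$.

**Step 3. Cost.** Both $km$ and $(C\log(2km)/(2-q))^k\le(CL^2)^k$ are $\exp(O(\sqrt{L\log L}))$. Lemma 7 now gives the stated bound. The failure probabilities sum to less than $1/3$. ∎

### A.9 Proof of Lemma 9

**Step 1. Sampling.** Write the copies as $\epsilon_je^{i\langle z_j,\theta\rangle}$, and let $Q$ be their average. Both $Q$ and $Q_0$ are $N$-Lipschitz for the maximum norm. Hoeffding's inequality on a grid of spacing $N^{-2}$ gives
$$\|Q-Q_0\|_\infty\le C\sqrt{m\log N/N}$$
with probability at least $0.99$.

**Step 2. The samples.** Put $M:=N^2$ and $x_j:=\sum_{a=1}^mz_{ja}M^a$. Define
$$\mu-\nu:=\frac1{2N}\sum_{j=1}^N\epsilon_j\big(\delta_{x_j-1}-2\delta_{x_j}+\delta_{x_j+1}\big).$$
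Each summand assigns two points to $\mu$ and two to $\nu$, with equal sums. We have
$$F(u)=(\cos u-1)\,\widetilde Q(u),\qquad \widetilde Q(u):=Q(Mu,M^2u,\dots,M^mu).$$

**Step 3. Equidistribution.** Let $u$ be uniform on an interval $[2\pi l/M,\,2\pi(l+1)/M)$ with $l\in\mathbb Z$. The base-$M$ digits $b_1,b_2,\dots$ of the fractional part of $Mu/2\pi$ are independent and uniform. Moreover, $M^au$ lies in $2\pi[b_a,b_a+1)/M$ modulo $2\pi$.

Thus $(M^au)_{a\le m}$ can be coupled with a uniform point of $\mathbb T^m$ at distance at most $2\pi/M$ in each coordinate. The normalized $L^p$ norm of $\widetilde Q$ on every such interval is therefore within $2\pi/N$ of $\|Q\|_p$. This includes $p=\infty$.

Since $s\le2$, the weight $(1-\cos u)|u|^{-s}$ is at most $C(1+|u|)^{-s}$, which lies in $L^p(\mathbb R)$. The weight is also bounded below on $[1,2]$. Summing over the intervals, or taking the supremum when $p=\infty$, proves both inequalities. ∎

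### A.10 Proof of Theorem 10

We may assume that $\delta\le1/2$ in Gap-ETH, and that the variables within each clause are distinct.

**Step 1. A polynomial from a formula.** Set variable $a$ to true with probability $(1+\cos\theta_a)/2$, independently. Let $P(\theta)$ be half the expected fraction of satisfied clauses. Then $P$ is the average over the clauses of
$$\frac12-\frac12\prod_{a\in\text{clause}}\frac{1\pm\cos\theta_a}2 .$$
It is therefore the mean of an easily sampled signed monomial with $\|z\|_1\le3$. In particular, it is $3$-Lipschitz for the maximum norm. The power $P^r$ is the mean of a product of $r$ independent such monomials.

**Step 2. The gap.** If every assignment violates a fraction $\delta$ of the clauses, then $\|P^r\|_p\le2^{-r}(1-\delta)^r$.

If the formula is satisfiable, then $P\ge(1-\delta/2)/2$ on a box of measure $(\delta/12\pi)^m$. Choose $r:=\lceil C_\delta m/p\rceil$, with $C_\delta$ depending only on $\delta$, so that $(\delta/12\pi)^{m/p}\ge(1-\delta/4)^r$. Then
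$$\|P^r\|_p\ge2^{-r}(1-3\delta/4)^r.$$

Apply Lemma 9 with $Q_0=P^r$ and $N=64^r$, so that $n=2N$. For fixed $p$, the error term $8^{-r}\mathrm{poly}(m)$ is $o(4^{-r})$ and is negligible in both cases. The two cases therefore give distances separated by a factor $c(1+\delta/4)^r$. This exceeds $n^{c_1}$ for large $m$ whenever $64^{c_1}<1+\delta/4$.

**Step 3. Running time.** We have $B=\mathrm{poly}(m)$ and $c_1p\ge1$. The reduction and the assumed algorithm together take time
$$n^{c_1p}\,\mathrm{poly}(m)=2^{6c_1C_\delta m}\,\mathrm{poly}(m).$$
This contradicts Gap-ETH once $6c_1C_\delta<c_0$. Both conditions on $c_1$ are independent of $p$ and $s$. ∎

### A.11 Proof of Theorem 11

**Part 1. The algorithm.** Assume $\mu\ne\nu$ and write $T:=\mathrm T_{s,\infty}$. The periodic function $F$ has a Fourier coefficient of modulus at least $n^{-2}$, so $T\ge cn^{-2}$. Frequencies with $\|u\|>Cn^{2/s}$ therefore give ratios at most $T/2$.

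For small frequencies, let $k:=\lceil s\rceil$ and $D:=1+\max_j\|x_j\|$. Taylor's theorem gives $|F(u)-Q(u)|\le(D\|u\|)^{k+1}$, where $Q$ is homogeneous of degree $k\ge s$. If $0<\|u\|\le u_0\le1$ and $u':=u_0u/\|u\|$, then
$$\frac{|F(u)|}{\|u\|^s}\le\frac{|F(u')|}{\|u'\|^s}+2u_0D^3.$$
Take $u_0:=cn^{-2}D^{-3}$ with $c$ small. The supremum over $u_0\le\|u\|\le Cn^{2/s}$ is then at least $T/2$.

Put
$$g_2(t):=\mathbb E|F(tG)|^2=\sum_{j,l}w_jw_le^{-t^2\|x_j-x_l\|^2/2}.$$
Let $V$ be the maximum of $t^{-s}g_2(t)^{1/2}$ over the $O(B+\log n)$ powers of two in $[u_0,\,2Cn^{2/s}]$. Since $|F(u)|\le T\|u\|^s$, we have $V\le CT$.

Conversely, let $u$ be in the retained range, and take a power of two with $\|u\|\le t\le2\|u\|$. The density of $N(u,t^2I_d/4)$ is at most $2^de$ times that of $N(0,t^2I_d)$. Lemma 2 gives $|F(u)|^2\le Cn\,g_2(t)$, and hence $T\le C\sqrt n\,V$.

Thus $C\sqrt n\,V$ is the required approximation. Since $V\ge cn^{-5/2}$, arithmetic with $O(B+\log n)$ bits suffices.

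**Part 2. Hardness.** Let $\eta\le1/8$ be the reciprocal of an integer, with $2\eta<\delta$. Take one of Håstad's systems on $m$ variables, and let $P(\theta)$ be the average of $\pm\cos\theta_a\cos\theta_b\cos\theta_c$ over its equations. This is the mean of a signed monomial with $\|z\|_1=3$.

The polynomial $P$ is multilinear and odd in the cosines. So $\|P\|_\infty$ equals twice the largest satisfiable fraction, minus $1$. It is thus NP-hard to distinguish $\|P\|_\infty\ge1-\eta$ from $\|P\|_\infty\le\eta$.

Let $r$ be the least integer with $N:=\eta^{-2r}\ge m^{1/\eta}$. Then $N$ is polynomial in $m$. In the two cases, respectively,
$$\|P^r\|_\infty\ge(1-\eta)^r\ge N^{-\eta}\qquad\text{and}\qquad\|P^r\|_\infty\le N^{-1/2}.$$
For large $m$, the error term in Lemma 9 is at most $N^{-1/2+\eta}$. The resulting samples of size $n=2N$ have $T\ge cN^{-\eta}$ in the first case and $T\le CN^{-1/2+\eta}$ in the second. The ratio is at least $cn^{1/2-2\eta}$, which exceeds $n^{1/2-\delta}$ for large $m$. The assumed algorithm therefore solves an NP-hard problem with bounded error. ∎
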